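# Bandit Clustering When the Right Feature Gives Itself Away: Instance Complexity and a 3/2-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must split $n$ items into two groups using noisy queries to single entries of their $n\times d$ feature matrix. Graf, Thuot and Verzelen gave an algorithm with budget about $H\log(1/\delta)$, where $H$ depends on the group means only through their difference. They stated a lower bound over the row and column permutations of the matrix, and conjectured that $H$ is optimal. We show that this lower bound fails as stated, because the mean of a feature within one group can reveal that the feature separates the groups. For every matrix with entries in $[0,1]$, we then determine the optimal budget on its permutation class. Up to logarithmic factors free of $\delta$, it equals $\Gamma\log(1/\delta)$, where $\Gamma$ is explicit and can be of order $\sqrt H$. A single algorithm that knows nothing about the matrix attains $\min(H,\Gamma^{3/2})\log(1/\delta)$, up to such factors. We prove that the exponent $3/2$ cannot be lowered.

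## 1 Introduction

We study the pure exploration problem of Graf, Thuot and Verzelen (2025), cited below as [GTV]. There are $n$ items with $d$ features each, and only two distinct feature vectors occur. One query returns a noisy value of one feature of one item. The learner has to find the two groups with probability $1-\delta$, using few queries.

In crowd-sourced labeling, items are images and features are questions (Ariu et al., 2024). Suppose that most questions are off topic and receive the answer "no" for every image, while the useful ones receive mixed answers. The useful questions can then be recognized on a single image, before any two images are compared. The algorithm `BanditClustering` of [GTV] cannot exploit this, since it only uses differences between items.

The budget of that algorithm is governed by a quantity $H$ built from $n$, $d$, the difference $\Delta$ of the two feature vectors, and the proportion $\theta$ of the smaller group. Its optimality is assessed in [GTV, Thm. 4.1] on the row and column permutations of the matrix. That theorem would make $H$ optimal when $\Delta\in\{0,h\}^d$, and [GTV] conjecture optimality for all $\Delta$.

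We keep their model and their benchmark, and determine how far $H$ can be improved when the entries lie in $[0,1]$. Our **main contributions** are the following.

- We identify the complexity $\Gamma$ of every permutation class, with upper and lower bounds that are both linear in $\log(1/\delta)$ (Theorems 3.1(b) and 4.1). It can be polynomially smaller than the lower bound stated in [GTV] (Section 5).
- We give an algorithm, `StratifiedClustering`, that needs no knowledge of the matrix. Up to logarithmic factors, it attains $\min(H,\Gamma^{3/2})$, and also $q\Gamma$ when the feature vector of the larger group takes $q$ values (Theorem 3.1(a)).
- We prove that the exponent $3/2$ and the factor $q$ are unavoidable, and we find the worst-case dependence on $n$ and $\theta$ (Theorem 4.3).

The table gives the optimal budgets divided by $\log(1/\delta)$. Each line is tight up to logarithmic factors. Worst cases are over matrices with given $n$, $\theta$ and order of magnitude of $\Gamma$.

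| Learner | Budget |
|---|---|
| knows the matrix up to permutations | $\Gamma$, for every matrix |
| knows nothing | $\Gamma^{3/2}/(1\vee\theta\sqrt n)$, in the worst case |
| only uses differences between items, as in [GTV] | $\Gamma^2/(\theta n)$, in the worst case |

The main technical step is the lower bound for an arbitrary matrix. Averaging over uniform permutations does not suffice, since features with different means are easy to tell apart. We construct instead a random permutation that hides all informative features while keeping the variance of every entry small.

**Connection to instance optimality.** Permutation classes are a standard benchmark in best arm identification (Chen et al., 2017; Simchowitz et al., 2017). There, ignorance of the class costs only logarithmic factors; see the resolution of the gap-entropy conjecture by Aronow et al. (2026). In noiseless query complexity, knowledge of the class is called an unlabeled certificate (Grossman et al., 2020). Ben-Eliezer et al. (2023) show that it can save polynomial factors in subgraph detection, by indicating where to search. The same mechanism operates here, and we determine its exact exponent.

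**Connection to good arm identification and adaptive sensing.** Our shrinking lists follow the schedule of Sequential Halving (Karnin et al., 2013), with random subsampling as in Jamieson et al. (2016) and [GTV]. The selection rule is different: we keep features whose means are rare. Our lower bounds start from the averaged change of measure used by Castro (2014) and [GTV]. The random permutation draws on the rounding of fractional allocations (Lenstra et al., 1990; Bezáková and Dani, 2005) and on dyadic transport (Ajtai et al., 1984).

**Connection to other bandit clustering problems.** In Yang et al. (2024) and Thuot et al. (2025, 2026), a query returns a full observation of an item, so features are never selected. For single-entry queries, the best earlier bounds we know are those of [GTV].

**Organization of the manuscript.** Section 2 defines $\Gamma$. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 gives examples, including the counterexample, and Section 6 discusses limitations. The remaining proofs are in the appendices.

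## 2 Problem formulation and notation

Let $n\ge3$. The matrix $M\in\mathbb R^{n\times d}$ has exactly two distinct rows, which define an unordered partition $g$ of $[n]$. We write $\mu^a$ for the row of the larger group, fixing either choice in case of a tie, and $\mu^b$ for the other row. The smaller group has $\theta n$ items.

A query to $(i,j)$ returns $M_{ij}$ plus fresh, centered, $1$-subGaussian noise. After $T$ adaptive queries, the learner outputs a partition $\hat g$. It is *$\delta$-PAC* if $\mathbb P(\hat g=g)\ge1-\delta$ in every such environment. A *Gaussian* environment has standard normal noise. As in [GTV], $\mathcal E_{per}(M)$ is the set of Gaussian environments obtained by permuting the rows and columns of $M$.

Our algorithms are $\delta$-PAC for all real matrices. Unless we say otherwise, statements about budgets use the following assumption, which holds for binary answers.

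**Assumption 2.1 (Bounded means).** All entries of $M$ lie in $[0,1]$.

The *level* of feature $j$ is $x_j=\mu^a_j$, and its *gap* is $\Delta_j=\mu^a_j-\mu^b_j$. The ordered gaps are $|\Delta_{(1)}|\ge\dots\ge|\Delta_{(d)}|$. Throughout, $S$ denotes a nonempty set of features with nonzero gaps, and $h_S=\min_{k\in S}|\Delta_k|$. For $\alpha\in(0,1]$, set
$$
c_\alpha(j,k)=(x_j-x_k)^2\vee\alpha\Delta_k^2,\qquad
G_\alpha(S)=\frac1{|S|}\sum_{j=1}^d\max_{k\in S}\frac1{c_\alpha(j,k)} .
$$
Our complexity is
$$
\Gamma=\Gamma_1+\Gamma_2,\qquad
\Gamma_1=\min_S G_\theta(S),\qquad
\Gamma_2=\min_S\Big\{G_1(S)+\frac n{h_S^2}\Big\}. \tag{1}
$$

When all levels are equal, $\Gamma$ reduces to
$$
H_0=\min_{s}\frac d{\theta s\Delta_{(s)}^2}+\min_s\Big(\frac ds+n\Big)\frac1{\Delta_{(s)}^2}. \tag{2}
$$
This is the complexity $H$ of [GTV, Thm. 3.1] up to a logarithm: by (D1) in Appendix D, $H/2\le H_0\le H\log(ed)$. In general,
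$$
n\le\Gamma\le H_0\le\frac{2\Gamma^2}{\theta n}. \tag{3}
$$
The first inequality holds because $h_S\le1$. For the second, let $S$ consist of the $s$ largest gaps. For the third, let $S$ attain $\Gamma_2$ and put $s=|S|$. Then $d/s\le G_1(S)\le\Gamma$ and $\Delta_{(s)}^{-2}\le\Gamma/n$, so $H_0\le\Gamma^2/(\theta n)+2\Gamma^2/n$.

Finally, $\mathcal N(\epsilon)$ is the least number of closed intervals of length $\epsilon$ needed to cover $\{x_1,\dots,x_d\}$.

## 3 Algorithms

### 3.1 Introduction to our method

Suppose first that the learner knows the pairs $(x_k,\Delta_k)$ for $k\in S$, but not where these features are. It draws a feature $j$ at random. There are two ways to rule out that $j$ is $k$.

1. It can estimate $x_j$ on one item, at cost about $(x_j-x_k)^{-2}$.
2. It can look for a gap of size $|\Delta_k|$. This costs $1/(\theta\Delta_k^2)$ before an item of the smaller group is known, and $1/\Delta_k^2$ afterwards.

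The cheaper way costs $1/c_\alpha(j,k)$, with $\alpha=\theta$ or $\alpha=1$. About $d/|S|$ draws are needed to reach $S$, for a total of $G_\alpha(S)$.

A learner that does not know the useful levels can share its budget equally between *ranges of levels*. Features with a rare level then receive many samples, and features in a crowded range are subsampled.

### 3.2 Warm-up: `StratifiedThinning`

Put $r_\ell=2^{-\ell}$, and let $\kappa$ be an integer fixed in Section 3.3. An *estimate of $(i,j)$ at depth $\ell$* is the mean of $\kappa4^\ell$ fresh queries to $(i,j)$. A *rule* is a sequence $\mathcal R=(\mathcal B_\ell)_{\ell\ge0}$ of countable Borel partitions of $\mathbb R$ into *cells*.

> **Algorithm 1: `StratifiedThinning`$(u,L,\mathcal R)$**, where $u$ is an item.
>
> 1. Draw a list $J_0=(j_1,\dots,j_{4^L})$ of independent uniform features. Each entry keeps its index $t$ throughout.
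> 2. For $\ell=0,\dots,L-1$:
>    - For each entry $t$ of $J_\ell$, estimate $(u,j_t)$ at depth $\ell$.
>    - Let the *rank* of $t$ be the number of entries $t'\le t$ of $J_\ell$ whose estimate lies in the same cell of $\mathcal B_\ell$ as that of $t$.
>    - Keep in $J_{\ell+1}$ the $4^{L-\ell-1}$ entries of smallest rank, breaking ties arbitrarily.
> 3. Return $J_0,\dots,J_L$.

Let $\ell_\alpha(k)$ be the least integer $\ell\ge0$ with $4^\ell\ge1/(\alpha\Delta_k^2)$. We use three kinds of rules.

- The *trivial rule* has the single cell $\mathbb R$ at every depth.
- The *grid rule* $\mathcal R_b$ has the cells $[zr,(z+1)r)$, $z\in\mathbb Z$, at depth $\ell$, where $r=r_\ell\vee r_b$.
- The *tailored rule* $\mathcal R_{S,\alpha}$ has at most two cells at depth $\ell$, namely
$$Z_\ell=\bigcup_{k\in S:\ \ell<\ell_\alpha(k)}(x_k-r_\ell/8,\ x_k+r_\ell/8)$$
and its complement. It does not use the positions of the features.

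### 3.3 One attempt at clustering: `Trial`

The procedure `Test`$(u,v,j,\ell)$ estimates $(u,j)$ and $(v,j)$ at depth $\ell$. It is *positive* if the two estimates differ by at least $3r_\ell/4$. For a family $\mathfrak R$ of rules and an integer $L\ge1$, set
$$
Q=28|\mathfrak R|(L+1)^24^L,\qquad \kappa=\lceil128\log(200\cdot2^LQ)\rceil .
$$

> **Algorithm 2: `Trial`$(L,\mathfrak R)$**
>
> 1. Draw $u$ uniformly from $[n]$. Run Algorithm 1 once for each rule in $\mathfrak R$. Let $J_\ell$ be the concatenation of the lists of depth $\ell$.
> 2. For all $0\le a\le\ell\le L$ and each entry $j$ of $J_\ell$, draw $12\cdot4^{\ell-a}$ independent uniform items $i$ and run `Test`$(u,i,j,a)$. Let $v$ be an item with a positive test. If there is none, abstain.
> 3. For all $\ell$ with $n4^\ell\le4^L$ and each entry $j$ of $J_\ell$, run `Test`$(u,v,j,\ell)$. Let $(\hat\jmath,\hat\ell)$ be a pair with a positive test. If there is none, abstain.
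> 4. Estimate $(i,\hat\jmath)$ at depth $\hat\ell$ for every item $i$. Return the partition in which one group consists of the items whose estimate is within $r_{\hat\ell}/4$ of that of $u$.

### 3.4 Main algorithm

> **Algorithm 3: `StratifiedClustering`$(\delta)$**
>
> For $L=1,2,\dots$, make $N=\lceil18\log(2/\delta)\rceil$ independent calls to `Trial`$(L,\mathfrak R_L)$. If some partition is returned by at least $N/6$ of these calls, output it and stop.

In the *universal version*, $\mathfrak R_L$ consists of the trivial rule and $\mathcal R_0,\dots,\mathcal R_L$. In the *version tailored to $M$*, it consists of the trivial rule, $\mathcal R_{S_1,\theta}$ and $\mathcal R_{S_2,1}$, where $S_1$ and $S_2$ attain $\Gamma_1$ and $\Gamma_2$.

**Theorem 3.1.** *Let $\delta\in(0,1/e)$. Both versions are $\delta$-PAC. There is a numerical constant $C$ such that the following statements hold under Assumption 2.1.*

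*(a) With probability at least $1-\delta$, the universal version returns $g$ and uses $T\le C\,W\log^4(W)\log(1/\delta)$ queries, where*
$$
W=\min\Big\{H_0,\ \ \mathcal N\big(\Gamma^{-1/2}\big)\,\Gamma,\ \ \mathcal N\big(\sqrt{n/\Gamma}\big)\,\frac\Gamma\theta\Big\}.
$$

*(b) On each row and column permutation of $M$, with probability at least $1-\delta$, the version tailored to $M$ is correct and uses $T\le C\,\Gamma\log^3(\Gamma)\log(1/\delta)$ queries.*

The first term of $W$ ignores the levels and recovers the rate of [GTV]. The second spends $\Gamma$ on each range of levels that a budget $\Gamma$ can resolve. The third uses a coarser grid, and finds the smaller group with the same features that serve for classification.

Since $\mathcal N(\epsilon)\le2/\epsilon$ for $\epsilon\le1$, we obtain the following bounds.

**Corollary 3.2.** *Under Assumption 2.1,*
$$W\le\frac{2\,\Gamma^{3/2}}{1\vee\theta\sqrt n}.$$
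*If $\mu^a$ takes at most $q$ values, then also $W\le q\Gamma$.*

## 4 Lower bounds

The first result matches Theorem 3.1(b) for every matrix.

**Theorem 4.1.** *Let $\delta\in(0,1/6)$, and let $M$ be any real matrix with two distinct rows and $n\ge3$. Suppose that an algorithm is correct with probability at least $1-\delta$ on each environment of $\mathcal E_{per}(M)$. Then, on one of these environments,*
$$
\mathbb P\Big(T>\frac{\Gamma}{25600\,\log^3(ed)}\log\frac1{6\delta}\Big)>\delta .
$$

Call an algorithm *shift invariant* if, under Gaussian noise, adding the same vector to all rows does not change the law of $(T,\hat g)$. `BanditClustering` is shift invariant. For such algorithms, the trade-off conjectured in [GTV] does hold.

**Corollary 4.2.** *If the algorithm is shift invariant, or if $\mu^a$ is constant, then Theorem 4.1 holds with $H_0$ in place of $\Gamma$.*

*Proof.* If $\mu^a$ is constant, then $\Gamma=H_0$. For a shift invariant algorithm, apply Theorem 4.1 to the matrix with rows $0$ and $-\Delta$. Each permutation of that matrix is a shift of the same permutation of $M$. ∎

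The next result shows that no single algorithm can attain $\Gamma$ everywhere, and that both bounds of Corollary 3.2 are tight.

**Theorem 4.3.** *Let $n\ge3$, let $\theta n$ be an integer in $[1,n/2]$, and let $B\ge16n$. Let $q$ be an integer with*
$$1\le q\le q^*:=\frac{\sqrt B}{4(1\vee\theta\sqrt n)}.$$
*There exist $d$ and a finite family of matrices in $[0,1]^{n\times d}$ with the following properties.*

1. *All members have a smaller group of size $\theta n$ and satisfy $B\le\Gamma\le19B$. They share the same $\mu^a$, which takes at most $2q$ values.*
2. *For every $\delta\in(0,1/6)$ and every $\delta$-PAC algorithm, the Gaussian environment of some member satisfies*
$$\mathbb P\Big(T>qB\log\frac1{6\delta}\Big)>\delta .$$

*In particular, $q=\lfloor q^*\rfloor$ is admissible and gives $qB\ge\Gamma^{3/2}/\big(700(1\vee\theta\sqrt n)\big)$.*

## 5 Examples

**Example 1: informative features that stand out.** Let $0<h\le1/2$. For $j\le s$, put $\mu^a_j=1/2$ and $\mu^b_j=1/2-h$. Set all other entries to $0$. Then $\Delta\in\{0,h\}^d$, which is the case of [GTV, Cor. 3.2]. Since $G_\alpha([s])\le4d/s+1/(\alpha h^2)$,
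$$
\Gamma\le\frac{8d}s+\frac{3n}{h^2},\qquad\text{whereas}\qquad H_0\ge\frac d{\theta sh^2}+\frac n{h^2}.
$$
There are at most two levels, so $W\le2\Gamma$. The universal algorithm thus removes both $1/\theta$ and $1/h^2$ from the term containing $d$.

Now take $s=1$, $d\ge4n$ and $h^2=n/d$. Then $d\le\Gamma\le11d$ and $H_0\ge d^2/(\theta n)$, so the last inequality of (3) is tight up to a constant.

According to [GTV, Thm. 4.1], every $\delta$-PAC algorithm satisfies, on some member of $\mathcal E_{per}(M)$ and with probability at least $\delta$,
$$
T\ge\frac{2d}{\theta\|\Delta\|_2^2}\log\frac1{6\delta}=\frac{2d^2}{\theta n}\log\frac1{6\delta}.
$$
Run the universal version of Algorithm 3 with parameter $\delta/2$. It is $\delta$-PAC. On every member of the class, it uses $O(d\log^4(d)\log(2/\delta))$ queries with probability at least $1-\delta/2$. For fixed $n$, $\theta$ and $\delta<1/6$, this contradicts the stated bound once $d$ is large.

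The step that fails is the reduction to $\mu^a=0$ in the proof of [GTV, Lemma E.1]. In $\mathcal E_{per}(M)$, the vector $\mu^a$ is permuted together with $\Delta$, so subtracting it discards information. This objection does not affect their bound when $\mu^a$ is constant, or when the bound is read as a worst case over $\mu^a$.

**Example 2: three different rates on one family.** Fix $n=4$ and $\theta=1/2$. Take the family built in Appendix C.5 with $q=\lfloor q^*\rfloor$, and append $\lceil B\rceil$ features with level $1$ and gap $0$. This adds at most $32\lceil B\rceil$ to $\Gamma$, and the proof of the lower bound is unchanged. We now have $H_0\ge B^2/4$.

Up to logarithmic factors, the optimal worst-case budget on this family is therefore $B$ when the permutation class is known and $B^{3/2}$ when it is not. For shift invariant algorithms it is $B^2$.

## 6 Discussion

**Logarithmic factors.** We have not optimized them. The factor $\log^4W$ contains powers of $\log(1/|\Delta_{(1)}|)$, where [GTV] have only an iterated logarithm. For extremely small gaps, one may interleave the two algorithms.

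**Scope of the optimality statements.** The characterization by $\Gamma$ holds matrix by matrix under Assumption 2.1. The universal algorithm matches it, up to logarithmic factors, when there are boundedly many levels. In general, its optimality is the worst-case statement of Theorem 4.3. As in [GTV], the lower bounds use Gaussian noise.

**Extension to more groups.** With three groups, the gap between two of them can indicate which features isolate the third. Such information is visible even to shift invariant algorithms. We leave the corresponding complexity open.

## A Analysis of Algorithm 1

An estimate at depth $\ell$ is *accurate* if its error is smaller than $r_\ell/8$. Suppose that item $u$ has row $\mu^a$. We say that a rule *retains* $(S,\alpha)$ if there is an event of probability at least $7/8$, determined by $J_0$, on which the following holds: if all estimates are accurate, then some $k\in S$ satisfies $\ell_\alpha(k)\le L$ and appears in $J_{\ell_\alpha(k)}$.

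**Lemma A.1.** *Let $C_0=1152$ and $G=G_\alpha(S)$. The pair $(S,\alpha)$ is retained*

1. *by the trivial rule, if $4^L\ge C_0\,d/(\alpha|S|h_S^2)$;*
2. *by $\mathcal R_{S,\alpha}$, if $4^L\ge C_0\,G$;*
3. *by $\mathcal R_L$, if $4^L\ge C_0\,\mathcal N(G^{-1/2})\,G$;*
4. *by one of $\mathcal R_0,\dots,\mathcal R_L$, if $4^L\ge C_0\,\mathcal N(h_S)\,G_1(S)/\alpha$.*

*Proof.* **A common argument.** Let $\varphi:[d]\to[1,\infty)$ satisfy $\varphi(k)\ge1/(\alpha\Delta_k^2)$ on $S$, and put $V=|S|^{-1}\sum_j\varphi(j)$. Let $K\ge1$. Suppose that the following two conditions hold for all $k\in S$ and all $\ell<\ell_\alpha(k)$ with $4^\ell\le8V$.

- (i) Accurate estimates of levels at depth $\ell$ can occupy at most $K$ cells.
- (ii) If accurate estimates of $x_j$ and $x_k$ at depth $\ell$ share a cell, then $\varphi(j)\ge4^\ell/4$.

We claim that the rule retains $(S,\alpha)$ whenever $4^L\ge128KV$.

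Extend $J_0$ to an infinite i.i.d. sequence. Let $t^*$ be the first index with $j_{t^*}\in S$, and put $k=j_{t^*}$. By Wald's identity,
$$
\mathbb E\sum_{t\le t^*}\varphi(j_t)=\frac d{|S|}\cdot\frac1d\sum_j\varphi(j)=V .
$$
Hence $\sum_{t\le t^*}\varphi(j_t)\le8V$ with probability at least $7/8$. On this event, $t^*\le8V\le4^L$, so the event is determined by $J_0$. It also gives $1/(\alpha\Delta_k^2)\le8V$. Thus $4^{\ell_\alpha(k)}\le32V\le4^L$, and $4^\ell\le8V$ for every $\ell<\ell_\alpha(k)$.

Assume that all estimates are accurate and that entry $t^*$ belongs to $J_\ell$, with $\ell<\ell_\alpha(k)$. By (ii), its rank is at most $32V4^{-\ell}$. By (i), the number of entries with no larger rank is at most $32KV4^{-\ell}\le4^{L-\ell-1}$. So $t^*$ belongs to $J_{\ell+1}$, and the claim follows by induction.

We now choose $\varphi$ and $K$ in each case. Recall that $\ell<\ell_\alpha(k)$ means $\alpha\Delta_k^2<r_\ell^2$.

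**Case 1.** Take $\varphi\equiv1/(\alpha h_S^2)$ and $K=1$.

**Case 2.** Take $\varphi(j)=\max_{k\in S}1/c_\alpha(j,k)$, so that $V=G$, and take $K=2$. An accurate estimate of $x_k$ lies in $Z_\ell$. If one of $x_j$ does too, then some $k'\in S$ has $|x_j-x_{k'}|<r_\ell/4$ and $\alpha\Delta_{k'}^2<r_\ell^2$. Hence $\varphi(j)\ge4^\ell$.

For a grid of width $r\ge r_\ell$, we use two facts. Accurate estimates occupy at most $3\mathcal N(r)$ cells, because an interval of length $5r/4$ meets at most three cells. Also, if accurate estimates of $x_j$ and $x_k$ share a cell, then $|x_j-x_k|\le2r$.

**Case 3.** Keep $\varphi$ as in Case 2. The depths concerned satisfy $\ell\le L$, so the width is $r_\ell$. Sharing a cell gives $c_\alpha(j,k)\le4r_\ell^2$, which proves (ii). Since $4^\ell\le8G$ implies $r_\ell\ge G^{-1/2}/3$, condition (i) holds with $K=9\mathcal N(G^{-1/2})$.

**Case 4.** Choose $b\ge0$ with $h_S/2<r_b\le h_S$. The rules $\mathcal R_b$ and $\mathcal R_{b\wedge L}$ agree at all depths used, so it suffices to treat $\mathcal R_b$. Take $\varphi(j)=\max_{k\in S}1/(\alpha c_1(j,k))$, so that $V=G_1(S)/\alpha$. Condition (i) holds with $K=6\mathcal N(h_S)$. Sharing a cell gives $(x_j-x_k)^2\le4(r_\ell^2\vee\Delta_k^2)$. Hence $\alpha c_1(j,k)\le4r_\ell^2$, which proves (ii). ∎

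## B Analysis of Algorithms 2 and 3

**Proposition B.1.** *A call to `Trial`$(L,\mathfrak R)$ uses at most $\kappa Q$ queries, and returns a wrong partition with probability at most $2^{-L}/100$. Suppose in addition that $(S,\theta)$ and $(S',1)$ are each retained by a rule of $\mathfrak R$, and that $4^L\ge4n/h_{S'}^2$. Then it returns $g$ with probability at least $1/3$.*

*Proof.* **Budget.** Put $R=|\mathfrak R|$, so that $|J_\ell|=R4^{L-\ell}$. In units of $\kappa$ queries, the four steps cost at most $RL4^L$, $24R(L+1)^24^L$, $2R(L+1)4^L$ and $4^L$. The sum is at most $Q$.

In particular, there are at most $Q$ estimates. Given the past, each is inaccurate with probability at most $2e^{-\kappa/128}$. So all are accurate with probability at least $1-2^{-L}/100$.

**Correctness.** Suppose that all estimates are accurate. A test at depth $\ell$ is then positive whenever the two means differ by at least $r_\ell$, and only if they differ by more than $r_\ell/2$. If Step 4 is reached, we therefore have $|\Delta_{\hat\jmath}|>r_{\hat\ell}/2$. Estimates within a group differ by less than $r_{\hat\ell}/4$, and estimates across groups differ by more. The output is $g$.

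**Success.** With probability at least $1/2$, item $u$ has row $\mu^a$. Given this, both retention events occur with probability at least $3/4$. If all estimates are accurate, they provide $k\in S$ in $J_{\ell_\theta(k)}$ and $k'\in S'$ in $J_{\ell_1(k')}$.

Put $\ell=\ell_\theta(k)$ and $a=\ell_1(k)\le\ell$. Then $|\Delta_k|\ge r_a$ and $4^{\ell-a}\ge1/(4\theta)$. Step 2 thus tests at least $3/\theta$ uniform items on feature $k$ at depth $a$. Given the lists, all of them miss the smaller group with probability at most $e^{-3}$. Otherwise some test is positive, and $v$ has row $\mu^b$.

In Step 3, we have $n4^{\ell_1(k')}\le4n/h_{S'}^2\le4^L$. So $k'$ is tested at depth $\ell_1(k')$, and that test is positive. The probability of returning $g$ is at least $\frac12(\frac34-e^{-3})-\frac1{200}>\frac13$. ∎

*Proof of Theorem 3.1.* By (D2), the probability that at least $N/6$ calls of round $L$ return a wrong partition is at most
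$$(6e\,2^{-L}/100)^{N/6}\le2^{-L}e^{-N/6}.$$
Summing over $L$, a wrong output has probability at most $\delta/2$.

For (a), let $L^*$ be the least $L$ with $4^L\ge C_0W$. Note that $W\ge\Gamma$. The additional hypotheses of Proposition B.1 hold at $L^*$, whichever term attains $W$:

- For the first term, let $S$ and $S'$ be the sets of largest gaps attaining the two minima in (2), and use Lemma A.1(1).
- For the second, take $S=S_1$ and $S'=S_2$, and use Lemma A.1(3).
- For the third, take $S=S'=S_2$, and use Lemma A.1(4) with $h_{S_2}\ge\sqrt{n/\Gamma}$.

For (b), let $L^*$ be the least $L$ with $4^L\ge C_0\Gamma$. Use Lemma A.1(2) for the images of $S_1$ and $S_2$ under the permutation.

By (D2), fewer than $N/6$ calls of round $L^*$ return $g$ with probability at most $e^{-N/18}\le\delta/2$. So, with probability at least $1-\delta$, the algorithm returns $g$ by round $L^*$. Since $\kappa=O(L)$, its budget is then $O(N|\mathfrak R_{L^*}|(L^*)^34^{L^*})$. This gives both bounds, because $|\mathfrak R_L|=L+2$ in (a) and $|\mathfrak R_L|\le3$ in (b).

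Finally, consider an arbitrary real matrix. The bound on wrong outputs did not use Assumption 2.1. The arguments for the trivial rule and for success remain valid with $|\Delta_k|\wedge1$ in place of $|\Delta_k|$. Both versions contain the trivial rule, so both are $\delta$-PAC on all environments. ∎

## C Proof of the lower bounds

Sections C.1–C.4 do not use Assumption 2.1. We write $\Lambda=\log(ed)$.

### C.1 Priors with small entrywise variance

**Lemma C.1.** *Let $\tilde M$ be a random two-group matrix with finitely many values, such that no partition has probability above $1/3$. Suppose that a deterministic real matrix $M^0$ and a number $\sigma>0$ satisfy*
$$\mathbb E(\tilde M_{ij}-M^0_{ij})^2\le\sigma^2\qquad\text{for all }i,j.$$
*Let $\delta<1/6$ and $t=\sigma^{-2}\log\frac1{6\delta}$. If an algorithm is correct with probability at least $1-\delta$ on the Gaussian environment of each value of $\tilde M$, then $\mathbb P(T>t)>\delta$ on one of them.*

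*Proof.* Suppose otherwise, and interrupt the algorithm after $\lfloor t\rfloor$ queries. Let $P$ be the joint law of $\tilde M$ and a run on $\tilde M$. Let $P_0$ be the joint law of $\tilde M$ and an independent run on $M^0$. Let $F$ be the event that the interrupted run does not output the partition of $\tilde M$. Then $P(F)\le2\delta$ and $P_0(F)\ge2/3$. By (D3),
$$
\mathrm{KL}(P_0,P)\ge\frac23\log\frac1{2\delta}-\log2\ge\frac23\log\frac1{6\delta}.
$$
Let $T_{ij}$ count the queries to $(i,j)$. Conditioning on $\tilde M$ and using (D4),
$$
\mathrm{KL}(P_0,P)=\frac12\sum_{i,j}\mathbb E_0[T_{ij}]\;\mathbb E(\tilde M_{ij}-M^0_{ij})^2\le\frac12\log\frac1{6\delta}.
$$
The two bounds contradict each other. ∎

### C.2 Disjoint hiding places

Fix $\alpha\in(0,1]$ and $\gamma>0$. Put $\beta=16\Lambda/\gamma$, fix $\eta\ge\beta$, and let
$$U=\{k:\alpha\Delta_k^2\ge\eta\}$$
be the set of features to hide. In this subsection and the next, we assume that
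$$
G_\alpha(S)\ge\gamma\qquad\text{for every nonempty }S\subseteq U. \tag{4}
$$

**Lemma C.2.** *There are pairwise disjoint nonempty sets $A_k\subseteq[d]\setminus U$, for $k\in U$, such that $c_\alpha(j,k)\le\beta\Lambda|A_k|$ for all $j\in A_k$.*

*Proof.* Assume that $U$ is nonempty. Write $c=c_\alpha$ and $w=1/c$, so that $w\le1/\beta$ on $[d]\times U$. For $p\in\mathbb R_+^U$, put $|p|=\sum_kp_k$ and $f_p(j)=\max_{k\in U}p_kw(j,k)$.

**Step 1: from sets to weights.** Apply (4) to the set of the $s$ largest coordinates of $p$. This gives $\sum_jf_p(j)\ge\gamma sp_{(s)}$. Choosing $s$ by (D1),
$$
\sum_{j=1}^df_p(j)\ge\frac{\gamma|p|}\Lambda=\frac{16|p|}\beta. \tag{5}
$$

**Step 2: removing $U$ from the sum.** For $i\in[d]$ and $j,k\in U$, the triangle inequality and $c\ge\beta$ give
$$
c(i,k)\le4\big(c(i,j)\vee c(j,k)\big)\le\frac4\beta\,c(i,j)\,c(j,k).
$$
Define $p'_j=\beta f_p(j)$ for $j\in U$. Then
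$$f_{p'}(i)=\max_{j,k\in U}\beta p_kw(j,k)w(i,j)\le4f_p(i).$$
Hence $f_{p\vee p'}\le4f_p$, while $|p\vee p'|\ge(|p|+|p'|)/2$. Applying (5) to $p\vee p'$ yields
$$4\sum_{j=1}^df_p(j)\ge\frac{8|p|}\beta+8\sum_{j\in U}f_p(j).$$
Therefore
$$
\sum_{j\notin U}f_p(j)\ge\frac{2|p|}\beta. \tag{6}
$$

**Step 3: a fractional allocation.** Consider nonnegative arrays $(a_{jk})_{j\notin U,\,k\in U}$ with $\sum_ka_{jk}\le1$ for each $j$. The left side of (6) is the maximum of $\sum_{j,k}p_ka_{jk}w(j,k)$ over these arrays. By the minimax theorem (D5), with $p$ ranging over probability vectors, one array satisfies
$$\sum_{j\notin U}a_{jk}w(j,k)\ge\frac2\beta\qquad\text{for every }k\in U.$$

**Step 4: rounding.** Fix $k\in U$. For $t>0$, let $F(t)=\sum_{j\notin U:\,w(j,k)\ge t}a_{jk}$. This function is nonincreasing, left-continuous and at most $d$. It vanishes for $t>1/\beta$, and its integral is at least $2/\beta$.

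Let $t_s$ be the largest $t>0$ with $F(t)\ge s$, or $0$ if there is none. Then
$$
\sum_{s=1}^dt_s=\int_0^{1/\beta}\lfloor F(t)\rfloor\,dt\ge\frac1\beta .
$$
By (D1), some integer $s_k\ge1$ satisfies $s_kt_{s_k}\ge1/(\beta\Lambda)$. Put $D_k=\{j\notin U:w(j,k)\ge t_{s_k}\}$. Then $\sum_{j\in D_k}a_{jk}\ge s_k$, and $c(j,k)\le\beta\Lambda s_k$ for all $j\in D_k$.

For every $S\subseteq U$,
$$\Big|\bigcup_{k\in S}D_k\Big|\ge\sum_{k\in S}\sum_{j\in D_k}a_{jk}\ge\sum_{k\in S}s_k.$$
Hall's theorem (D6) now gives disjoint sets $A_k\subseteq D_k$ with $|A_k|=s_k$. ∎

### C.3 The random permutation

Swapping $k$ with a uniform element of $A_k$ would hide its new position. However, the content of position $k$ could then have a large variance. We avoid this with a cycle of steps on shrinking scales, which always puts the same feature in position $k$.

**Lemma C.3.** *Let $z_j=(x_j,\sqrt\alpha\,\Delta_j)\in\mathbb R^2$ and $\varepsilon=80\beta\Lambda^2=1280\Lambda^3/\gamma$. There are a random permutation $\tau$ of $[d]$ and a deterministic map $\pi:[d]\to[d]\setminus U$ such that, for every $j$,*
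$$
\mathbb E\|z_{\tau(j)}-z_{\pi(j)}\|_\infty^2\le\varepsilon
\qquad\text{and}\qquad
\alpha\,\mathbb E\Delta_{\tau(j)}^2\le2\varepsilon+2\eta .
$$

*Proof.* The second bound follows from the first, because $\alpha\Delta_{\pi(j)}^2<\eta$. Put $\pi(j)=j$ for $j\notin U$. We define $\tau$ separately on the disjoint sets $A_k\cup\{k\}$, and let it fix all other features.

Fix $k\in U$, and put $s=|A_k|$ and $\rho^2=16\beta\Lambda s$. For $j\in A_k$ we have $|\Delta_j|<|\Delta_k|$, so
$$\|z_j-z_k\|_\infty\le2\sqrt{c_\alpha(j,k)}\le\rho/2.$$
These points and $z_k$ therefore lie in a square of side $\rho$.

Let $m=\lceil\log_4s\rceil\le\Lambda$. Repeatedly cut the square into four and keep a part containing the most indices of $A_k$. At step $m$, keep a single index. This gives sets $A_k=E_0\supseteq\dots\supseteq E_m$ with $|E_i|\ge s4^{-i}$, whose points lie in squares of side $\rho2^{-i}$. Let $\pi(k)$ be the unique element of $E_m$.

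Draw $j_i$ uniformly from $E_i$ for $i=0,\dots,m$. From the walk $j_0\to\dots\to j_m$, extract a directed path from $j_0$ to $j_m=\pi(k)$ without repeated vertices. Close it into the cycle
$$k\to j_0\to\dots\to\pi(k)\to k.$$
Let $\tau$ send each vertex of the cycle to its predecessor and fix the rest of $A_k$.

We always have $\tau(k)=\pi(k)$, so the first bound holds at $k$. For $j\in A_k$,
$$
\|z_{\tau(j)}-z_j\|_\infty^2\le\rho^2\mathbf 1\{j=j_0\}+\sum_{i=1}^m\rho^24^{-(i-1)}\mathbf 1\{j=j_i\}.
$$
Since $\mathbb P(j_i=j)\le4^i/s$, the expectation is at most $(1+4m)\rho^2/s\le80\beta\Lambda^2$. ∎

### C.4 Proof of Theorem 4.1

We apply Lemma C.1 twice, to matrices of the form
$$\tilde M_{ij}=x_{\tau(j)}-\mathbf 1\{i\in I\}\,\Delta_{\tau(j)}.$$
Here $\tau$ comes from Lemma C.3, and $I$ is an independent random set of $\theta n$ items. Every value of $\tilde M$ is a row and column permutation of $M$. Note that $\beta\le\varepsilon/80$.

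**The term $\Gamma_1$.** Take $\alpha=\theta$, $\gamma=\Gamma_1$ and $\eta=\beta$. Condition (4) holds by the definition of $\Gamma_1$. Let $I$ be uniform. Since $n\ge3$, the partition is uniform over at least three values. With $M^0_{ij}=x_{\pi(j)}$,
$$
\mathbb E(\tilde M_{ij}-M^0_{ij})^2\le2\varepsilon+2\theta\,\mathbb E\Delta_{\tau(j)}^2\le6\varepsilon+4\beta\le7\varepsilon=\frac{8960\Lambda^3}{\Gamma_1}.
$$

**The term $\Gamma_2$.** Take $\alpha=1$, $\gamma=\Gamma_2/2$ and $\eta=n\beta$. For nonempty $S\subseteq U$ we have $n/h_S^2\le1/\beta\le\gamma$. Hence $G_1(S)\ge\Gamma_2-\gamma=\gamma$, which is (4).

Fix a set $I_0$ of $\theta n-1$ items. Form $I$ by adding one uniform item from outside $I_0$. There are $n-\theta n+1\ge3\vee(n/2)$ choices. They give distinct partitions, since the union of two such sets has $\theta n+1<n$ elements.

For $i\in I_0$, put $M^0_{ij}=x_{\pi(j)}-\Delta_{\pi(j)}$. Then $\mathbb E(\tilde M_{ij}-M^0_{ij})^2\le4\varepsilon$. For $i\notin I_0$, put $M^0_{ij}=x_{\pi(j)}$. Then
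$$
\mathbb E(\tilde M_{ij}-M^0_{ij})^2\le2\varepsilon+\frac4n(2\varepsilon+2n\beta)\le5\varepsilon=\frac{12800\Lambda^3}{\Gamma_2}.
$$

One of $\Gamma_1$ and $\Gamma_2$ is at least $\Gamma/2$. For the corresponding prior, Lemma C.1 applies with $\sigma^2=25600\Lambda^3/\Gamma$. ∎

### C.5 Proof of Theorem 4.3

**Construction.** Put $h=\sqrt{n/B}\le1/4$, $h'=(\theta B)^{-1/2}\le h$ and $q_1=\lceil\theta q\rceil\le q$. The features form two blocks.

- Block 1 has $n$ features at each of the levels $0,h,\dots,(q_1-1)h$.
- Block 2 has one feature at each of the levels $\frac12+iB^{-1/2}$, for $0\le i<q$.

Since $q\le q^*$, we have $\theta qh\le1/4$ and $qB^{-1/2}\le1/4$. The levels of the two blocks therefore lie in $[0,\frac14]$ and $[\frac12,\frac34]$. Moreover,
$$d=nq_1+q\le n+\frac{\sqrt{nB}}4+\frac{\sqrt B}4\le\frac B4.$$

A member of the family is specified by a set $I$ of $\theta n$ items, a feature $k_1$ of Block 1 and a feature $k_2$ of Block 2. Rows outside $I$ equal the vector $x$ of levels. Rows in $I$ equal $x+he_{k_1}+h'e_{k_2}$, where $e_k$ is the $k$-th basis vector. All entries lie in $[0,1]$.

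**Complexity.** Levels in different blocks differ by at least $1/4$. Using $\theta h'^2=1/B$ and $1+2\sum_{i\ge1}i^{-2}\le5$, we get
$$
G_\theta(\{k_2\})\le5B+16d\le9B,\qquad G_1(\{k_1\})\le\frac{5n}{h^2}+16d\le9B .
$$
The largest absolute gap is $h$, and $n/h^2=B$. Hence $B\le\Gamma\le19B$.

**Lower bound.** Draw $I$, $k_1$ and $k_2$ independently and uniformly, and let $M^0_{ij}=x_j$. Then
$$
\mathbb E(\tilde M_{ij}-M^0_{ij})^2=
\begin{cases}
\theta h^2/(nq_1)=\theta/(Bq_1)\le1/(qB)&\text{in Block 1},\\[2pt]
\theta h'^2/q=1/(qB)&\text{in Block 2}.
\end{cases}
$$
Lemma C.1 with $\sigma^2=1/(qB)$ proves the second property.

Finally, $B\ge16n$ implies $q^*\ge1$, so $\lfloor q^*\rfloor\ge q^*/2$. The last assertion follows from $B\ge\Gamma/19$ and $8\cdot19^{3/2}<700$. ∎

## D Technical results

We use the following standard facts.

**(D1) Harmonic bound.** If $t_1\ge\dots\ge t_m\ge0$ and $m\le d$, then $\sum_st_s\le\log(ed)\max_s(st_s)$. This follows from $\sum_{s\le d}1/s\le\log(ed)$.

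**(D2) Binomial tails.** Let $X\sim\mathrm{Bin}(N,p)$. Then $\mathbb P(X\ge t)\le(eNp/t)^t$ for $t>Np$, and $\mathbb P(X\le N(p-a))\le e^{-2Na^2}$ for $a\ge0$.

**(D3) Data processing.** For probability measures $P_0$, $P$ and an event $F$, we have $\mathrm{KL}(P_0,P)\ge P_0(F)\log(1/P(F))-\log2$.

**(D4) Divergence decomposition** (Lattimore and Szepesvári, 2020, Lemma 15.1). Consider an algorithm with a bounded number of queries. The laws of its runs on Gaussian environments with means $M^0$ and $M^1$ satisfy $\mathrm{KL}(P_{M^0},P_{M^1})=\frac12\sum_{i,j}\mathbb E_{M^0}[T_{ij}](M^0_{ij}-M^1_{ij})^2$. Runs that stop early can be padded with queries to a dummy arm common to both environments.

**(D5) Minimax theorem.** For a bilinear function on a product of two nonempty compact polytopes, the minimum over one factor and the maximum over the other can be exchanged.

**(D6) Hall's theorem with multiplicities.** Let $(D_k)_{k\in U}$ be a finite family of finite sets, and let $(s_k)_{k\in U}$ be positive integers. If $|\bigcup_{k\in S}D_k|\ge\sum_{k\in S}s_k$ for every $S\subseteq U$, then there are pairwise disjoint sets $A_k\subseteq D_k$ with $|A_k|=s_k$.
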